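\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Overhead Bound for Downlink Massive Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In downlink massive random access (DMRA), one broadcast codeword must deliver a $q$-ary message to each of $k$ active users out of $n$, none of whom knows who else is active. For uniformly distributed active sets and messages, Liao and Zhang have proved that deterministic codes attain an expected length below $k \log_2 q + 1 + \log_2 e$ bits. They build a covering array greedily and bound the entropy of the first matching row. In this note we derive their theorem from a single exchange step: an optimal code cannot be improved by inserting one more codeword. The proof uses no entropy, no source coding theorem, and no greedy or random codebook. It gives the slightly stronger bound of $k \log_2 q + 2$ bits, and repeating the step constructs such a code deterministically.
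\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a base station that serves $n$ users, of whom a random set of $k$ are active. It holds one $q$-ary message for each active user, and broadcasts a single binary codeword. Every active user has to extract its own message without knowing the rest of the active set. This is the downlink massive random access (DMRA) problem. When the active set and the messages are uniformly distributed, the payload is $k \log_2 q$ bits, and attaching an address to each message costs about $k \log_2 n$ further bits.

How much of this overhead is needed? Song, Attiah and Yu \cite{song25tit} have shown by random coding that a constant suffices. Liao and Zhang \cite[Thm.~1]{liao26remark} have given deterministic codes whose overhead is below $1 + \log_2 e \approx 2.44$ bits for all $(n,k,q)$. The two proofs share a plan. One produces a sequence of length-$n$ vectors, and analyzes the index of the first vector that agrees with the messages at the active positions. One then bounds the entropy of this index, and converts entropy into codeword length by the source coding theorem.

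We work instead with the binary codewords directly. In a prefix-free code, room for a new short codeword can be made by lengthening a rarely used group of codewords by one bit. In DMRA, the new codeword can then serve many active sets at once.

Table \ref{tab:example} shows this step for $(n,k,q) = (4,2,2)$, with X marking an inactive user. Initially, each of the $24$ patterns is sent as four bits, with X replaced by $0$. Only the pattern 11XX uses a codeword beginning with $11$. Inserting a $0$ after this prefix frees the codeword $111$, which we let stand for the vector $(0,0,0,0)$. One pattern pays a bit and six patterns save a bit, so the expected length falls from $96/24$ to $91/24$.

\begin{table}[htbp]
    \centering
    \caption{One insertion step for $(n,k,q) = (4,2,2)$}
    \label{tab:example}
    \begin{tabular}{|c|c|c|}
        \hline
        \textbf{Patterns} & \textbf{Before} & \textbf{After} \\
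        \hline
        11XX & 1100 & 11000 \\
        \hline
        00XX 0X0X 0XX0 X00X X0X0 XX00 & 0000 & 111 \\
        \hline
        the other 17 patterns & 4 bits & same \\
        \hline
    \end{tabular}
\end{table}

In this note, we show that this step alone proves the theorem of Liao and Zhang. Applied to an optimal code, it cannot help. Writing this down gives one linear inequality for the optimal length, and solving the inequality gives an overhead below $2$ bits.

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:pro} fixes the model. Section \ref{sec:main} contains the theorem, its proof, and the resulting construction. Section \ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:rel}

We review the existing proofs of the bound, and then the ideas from source coding on which ours draws.

\subsection{Massive Access and Covering Arrays}

The DMRA model is due to \cite{song25tit}, which builds on the scheduling codes of \cite{kang21tit} and treats general exchangeable messages. For uniform messages, the shortest earlier argument known to us is the one in \cite[Sec.~I-B]{song25tit}, presented there for $q = 2$. In an infinite random codebook the first matching index is geometric with mean $q^k$. Its entropy is at most $k \log_2 q + \log_2 e$, and prefix-free coding adds less than one bit. Averaging over the ensemble then yields the existence of a good codebook.

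Liao and Zhang \cite{liao26remark} observe that the vectors of a DMRA code form a covering array. They use the greedy construction of \cite{cohen97aetg,bryce07density}, show that the number of uncovered patterns decays geometrically, and deduce that the first matching index has mean at most $q^k$. The maximum-entropy property of the geometric distribution and the Shannon code complete their proof. Their extended paper \cite{liao26extended} retains this proof and its constant, and adds an algebraic scheme for messages bundled into an alphabet of size at least $n$.

We share one fact with these proofs: prescribing $k$ entries of a $q$-ary vector leaves a fraction $q^{-k}$ of all vectors.

\subsection{Prefix-free Codes}

Studying an optimal code through local changes goes back to Huffman \cite{huffman52}. The device of freeing a codeword by moving a light subtree down one level is used by Gallager \cite{gallager78} to reserve a two-bit word in a Huffman code. We apply it at depth $\lfloor k \log_2 q \rfloor$, and weigh its cost against the average saving from one new vector.

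The constant $2$ can also be reached along the earlier route, by applying a Golomb code \cite{golomb66} to the first matching index once its mean has been bounded. Our contribution is an argument in which this index, and the sequence of vectors behind it, are no longer needed.

\section{Problem Formulation}\label{sec:pro}

We use the model of \cite{liao26remark}. The parameters $n,k,q$ are positive integers, $\mathcal{Q} = \{0, \ldots, q-1\}$, and $\log$ is to base $2$.

A \textbf{pattern} $p$ consists of a set of $k$ active users in $\{1, \ldots, n\}$ and a message $w_i \in \mathcal{Q}$ for each active user $i$. All $N = \binom{n}{k} q^k$ patterns are equally likely. A vector $v \in \mathcal{Q}^n$ \textbf{covers} $p$ if $v_i = w_i$ for every active $i$. Thus each pattern is covered by exactly $q^{n-k}$ of the $q^n$ vectors.

A \textbf{DMRA code} has finitely many binary codewords $c(1), \ldots, c(M)$, labeled by vectors $v(1), \ldots, v(M) \in \mathcal{Q}^n$ and known to all parties. We require that no codeword be a prefix of another, which implies unique decodability. Labels may repeat, and codewords may go unused.

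\textbf{Encoding:} A fixed map $g$ assigns to each pattern $p$ an index such that $v(g(p))$ covers $p$. The base station sends $c(g(p))$.

\textbf{Decoding:} On receiving $c(m)$, active user $i$ outputs the $i$-th entry of $v(m)$, which is its message.

Writing $\ell(p)$ for the length of the codeword sent for $p$, the expected codeword length is
\begin{equation}
    \bar{\ell} = \frac{1}{N} \sum_p \ell(p).
\end{equation}

\section{Main Result}\label{sec:main}

Since $2 < 1 + \log e$, the following statement contains \cite[Thm.~1]{liao26remark}.

\begin{theorem}\label{thm:main}
    For all $(n,k,q)$ with $k \leq n$ and $q \geq 2$, the model of Section \ref{sec:pro} admits a deterministic prefix-free DMRA code with
    \begin{equation}\label{eqn:main}
        \bar{\ell} < k \log q + 2.
    \end{equation}
\end{theorem}

\begin{proof}
    Put $K = q^k$, and write $\log K = b + t$ with $b$ an integer and $0 \leq t < 1$. Consider the DMRA codes whose codewords all have at least $b$ bits. One such code gives each of the $N \geq K$ patterns its own codeword of $\lceil \log N \rceil$ bits. As $N \bar{\ell}$ is a nonnegative integer, some code in this class has the least expected length, say $L$. We modify that code as follows.

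    \emph{Free a codeword.} Among the $2^b$ strings of $b$ bits, some string $u$ begins the transmitted codeword with probability at most $2^{-b}$. Replace every codeword of the form $uy$ by $u0y$. The expected length is now at most $L + 2^{-b}$, and the codewords remain prefix-free when $u1$ is added to them.

    \emph{Use it.} Label $u1$ by a vector $v \in \mathcal{Q}^n$, and send $u1$ for every pattern that $v$ covers.

    Whatever $v$ is, the resulting code is in our class, so its expected length is at least $L$. Now average over $v$. Each pattern moves to the $(b+1)$-bit codeword $u1$ for a fraction $1/K$ of the vectors, and otherwise keeps the codeword it had after the replacement. Hence
    \begin{equation}\label{eqn:key}
        L \leq \frac{b+1}{K} + \Bigl(1 - \frac{1}{K}\Bigr)\bigl(L + 2^{-b}\bigr).
    \end{equation}
    Solving for $L$, and using $2^t \leq 1 + t$ on $[0,1]$ (by convexity), we obtain
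    \begin{align}
        L &\leq b + 1 + (K-1)2^{-b} \nonumber\\
          &< b + 1 + 2^t \leq b + t + 2 = k \log q + 2, \label{eqn:solve}
    \end{align}
    which is (\ref{eqn:main}).
\end{proof}

The proof is complete at this point. The remarks below show that it also supplies a construction, and relate the code to covering arrays.

\subsubsection{Deterministic Construction}

An optimal code need not be found. Start from the code with $\bar{\ell}_0 = \lceil \log N \rceil$ given in the proof, and apply the modification repeatedly. Each time, take a least probable $u$, and a $v$ that does at least as well as the average. The expected length $\bar{\ell}_{j+1}$ after $j+1$ steps is then at most the right side of (\ref{eqn:key}) with $\bar{\ell}_j$ in place of $L$. With $\Lambda = b + 1 + (K-1)2^{-b}$, this reads
\begin{equation}\label{eqn:contract}
    \bar{\ell}_{j+1} - \Lambda \leq \Bigl(1 - \frac{1}{K}\Bigr)(\bar{\ell}_j - \Lambda),
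\end{equation}
so that $\bar{\ell}_j < \Lambda + e^{-j/K} \bar{\ell}_0$. Moreover,
\begin{equation}
    \Lambda = b + 1 + 2^t - 2^{-b} \leq k \log q + 2 - \frac{1}{K}.
\end{equation}
Therefore (\ref{eqn:main}) holds after $\lceil K \ln (K \bar{\ell}_0) \rceil$ steps.

A suitable $v$ can be found one entry at a time by the method of conditional expectations, as in the density algorithm \cite{bryce07density}. Suppose that some entries of $v$ have been fixed. A pattern that disagrees with them is covered by no completion. Any other pattern is covered by a fraction $q^{-r}$ of the completions, where $r$ is the number of its active positions not yet fixed. The expected length averaged over all completions is thus an explicit sum of $N$ terms. Choosing the next entry to minimize this sum never increases it. The whole construction therefore takes time polynomial in $n$ and $N$. Like the greedy construction, it is practical only when $N$ is moderate.

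\subsubsection{Covering Arrays}

Every pattern is covered by some label, so $v(1), \ldots, v(M)$ are the rows of a covering array $\mathsf{CA}(M;k,n,q)$. Sort the rows by increasing codeword length, and encode each pattern by the first row that covers it. This lengthens no transmission. Hence Theorem \ref{thm:main} also holds for the first-match encoders used in \cite{liao26remark,liao26extended}.

\subsubsection{Nonuniform Patterns}

Neither the choice of $u$ nor the average over $v$ uses the uniformity of the patterns. So (\ref{eqn:contract}) holds for any given distribution on the $N$ patterns, even one in which the messages depend on each other and on the active set. The same number of steps yields a code, adapted to that distribution, that satisfies (\ref{eqn:main}). The bound is still in terms of $k \log q$, and does not replace the bounds of \cite{song25tit} in terms of the entropy of the messages.

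\section{Conclusion}\label{sec:conclusion}

For uniform $q$-ary messages, the constant overhead of DMRA follows from comparing a cost with a saving. Freeing a codeword of $b+1$ bits costs at most $2^{-b}$ bits in expectation, and an average label lets that codeword take over a fraction $q^{-k}$ of the traffic. In an optimal code the saving cannot exceed the cost, which forces the overhead below $2$ bits for every $n$. We do not claim that this constant is the best possible. Determining the best constant, and attaining a constant overhead without enumerating the patterns or bundling the messages, are questions that this note does not address.

\begin{thebibliography}{9}

\bibitem{song25tit}
R.~Song, K.~M. Attiah, and W.~Yu, ``Coded downlink massive random access and a finite de Finetti theorem,'' \emph{IEEE Transactions on Information Theory}, vol.~71, no.~9, pp.~6932--6949, 2025.

\bibitem{liao26remark}
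Y.~Liao and W.~Zhang, ``A remark on downlink massive random access,'' arXiv:2601.15928, 2026.

\bibitem{kang21tit}
J.~Kang and W.~Yu, ``Minimum feedback for collision-free scheduling in massive random access,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~12, pp.~8094--8108, 2021.

\bibitem{cohen97aetg}
D.~M. Cohen, S.~R. Dalal, M.~L. Fredman, and G.~C. Patton, ``The AETG system: An approach to testing based on combinatorial design,'' \emph{IEEE Transactions on Software Engineering}, vol.~23, no.~7, pp.~437--444, 1997.

\bibitem{bryce07density}
R.~C. Bryce and C.~J. Colbourn, ``The density algorithm for pairwise interaction testing,'' \emph{Software Testing, Verification and Reliability}, vol.~17, no.~3, pp.~159--182, 2007.

\bibitem{liao26extended}
Y.~Liao and W.~Zhang, ``Downlink massive random access: Coding overhead within $1+\log_2 e$ bits or even completely eliminated,'' arXiv:2612.10566, 2026.

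\bibitem{huffman52}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proceedings of the IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

\bibitem{gallager78}
R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Transactions on Information Theory}, vol.~24, no.~6, pp.~668--674, 1978.

\bibitem{golomb66}
S.~W. Golomb, ``Run-length encodings,'' \emph{IEEE Transactions on Information Theory}, vol.~12, no.~3, pp.~399--401, 1966.

\end{thebibliography}

\end{document}
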